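# Ordinal Embedding in Unknown Geometry: A Sharp Landmark Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark methods for ordinal embedding sort a collection by distance from a few of its members and then fit points in $\mathbb R^d$. We show that the sorted lists also determine the geometry. Let the objects be drawn from a density, bounded above and below, on an unknown smooth compact Riemannian manifold of dimension $d\ge2$ that is closed or geodesically convex. In the large-sample limit, the noiseless rankings of $d(d+1)/2+1$ random landmarks determine the manifold and its metric up to scale, among all such manifolds whose landmarks avoid the boundary and one another's cut loci. One landmark fewer fails even for a Euclidean ball.

With $m$ sorted objects, consider any zero-loss fit that comes from a compact family of such geometries and whose points spread over the fitted manifold. It recovers all but a vanishing fraction of the distances with error $m^{-1+o(1)}$, and this exponent is optimal. Further objects are placed with the same accuracy using $O(d^2\log m)$ comparisons each. We do not give an efficient algorithm for finding the fit.

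## 1. Introduction

Ordinal embedding recovers distances from answers to the question "is $a$ nearer to $b$ or to $c$?" Anderton and Aslam (2019) scale it up in two phases. A few landmarks sort a sample of $m$ objects, which is then embedded. Every other object is inserted into landmark rankings and placed on its own. They bound the error of the second phase by $O(d\log m/m)$, assuming that the objects lie in $\mathbb R^d$ and that the positions of the sample are known exactly.

Neither assumption can be taken for granted when comparisons are the only data. Removing the first looks especially hard. A ranking reveals a distance function only up to an increasing transformation, different for each landmark, and an unknown metric has infinitely many degrees of freedom with which to absorb these transformations.

We show that a fixed number of landmarks is nevertheless enough, and we find that number. Put
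$$N=d(d+1)/2,\qquad k=N+1 .$$
The argument has three parts.

1. **Four rankings contain a ruler.** The geodesic between two landmarks matches their distance scales by a reflection. With four landmarks, these reflections compose to an irrational rotation. This forces the unknown transformations to be affine on an interval.
2. **The ruler spreads.** Where $N$ distance functions are known, they determine the metric tensor. The metric then calibrates the remaining landmark. Taking turns, the landmarks extend the calibration over the whole manifold.
3. **Consistency forces smoothness.** In a finite sample the transformations are step functions. We show that, outside a small set, they lie within $m^{-1+o(1)}$ of smooth functions. The first two parts then run with no loss in the exponent.

### 1.1. Related Work

In Euclidean space, Kleindessner and von Luxburg (2014) prove uniqueness from all comparisons. Arias-Castro (2017) gives rates, and treats landmark designs in which the landmarks become dense. Ghosh et al. (2019) analyze landmarks under a known noise model, which carries numerical information about distances.

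The closest non-Euclidean result is due to Le Gouic (2015). He recovers a geodesic metric from *all* quadruple comparisons, with error $O((\log m/m)^{1/d}\log m)$ for random samples. His bound needs no smoothness and covers every pair. Ours uses $O(d^2m\log m)$ triplets, and its exponent does not depend on $d$. Fefferman, Marty and Ren (2025) and Huang et al. (2026) also calibrate unknown monotone transformations of distance, starting from noisy pairwise observations throughout the sample. Fefferman et al. (2021) reconstruct a manifold from *numerical* distances to markers, which must form an increasingly fine net of an open set.

Several of our tools are classical:

- Reading a metric from the gradients of distance functions is standard in inverse problems (Katchalov et al., 2001).
- Our coordinates for four points are those of the tight span (Dress, 1984).
- The rotation is the one in the Dirichlet problem for the vibrating string (Bourgin and Duffin, 1939).
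- We use coincidence counting as in Sauer et al. (1991), sample compression (Littlestone and Warmuth, 1986), and regularization of functional equations by averaging (Járai, 2005).

## 2. Landmark Embedding on Manifolds

A **body** $M$ is a compact connected domain, with Lipschitz or empty boundary, in a complete smooth Riemannian manifold. We require every shortest path between points of the interior $M^\circ$ to stay in $M^\circ$. By taking limits, any two points of $M$ are joined by a shortest path in $M$. Closed connected manifolds are bodies, as are convex bodies in Euclidean or hyperbolic space. We write $|xy|$ for distance.

Landmarks are **regular** if they are distinct interior points and none lies in the cut locus of another. Almost every choice is regular.

Let $x_1,x_2,\dots$ be independent draws from a measure $\mu$ on $M$ whose density lies between two positive constants. The landmarks are $a_i=x_i$ for $i\le k$.

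**Phase One.** Each landmark sorts $x_1,\dots,x_m$. A **zero-loss fit** is a body $(M',g_m)$, with distance $d_m$, and points $\hat x_1,\dots,\hat x_m\in M'$ that reproduce all $k$ rankings. Write $v_i=d_m(\hat x_i,\cdot)$ for $i\le k$.

**Phase Two.** Insert a new object $x$ into each ranking by binary search. Let $r_i$ be the fitted distance from landmark $i$ to the predecessor of $x$. Take $\hat x$ to be any point of $M'$ minimizing $\max_i|v_i(\hat x)-r_i|$.

We place two conditions on the fits.

- They come from a **model**. A model has finitely many domains $M'$. Each carries a $C^\infty$-compact family of pairs (metric, landmarks) that make it a body with regular landmarks. The ambient metrics of a family agree outside a fixed compact set.
- The sequence of fits is **spread**. This means that every subsequential weak limit of the empirical measures of the fitted points has an almost everywhere positive density.

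For example, on a closed manifold take all metrics with a prescribed positive lower bound and prescribed bounds on derivatives of each order. Allow all $\kappa$-separated landmarks whose connecting shortest paths remain shortest when prolonged by $\kappa$. This is an infinite-dimensional model. Almost surely, the true configuration itself satisfies both conditions.

## 3. Main Results

**Theorem 1 (Uniqueness).** *Let $M$ be a body of dimension $d\ge2$. For almost every $a\in M^k$ there is a null set $E\subset M$ with the following property. Let $M'$ be a body of any dimension with regular landmarks $a'$. Let $(x_p)$ and $(x'_p)$ be dense sequences in $M$ and $M'$ such that*
$$|a_ix_p|<|a_ix_q|\iff|a'_ix'_p|<|a'_ix'_q|\qquad\text{for all }i,p,q.$$
*Then some bijection $M\to M'$ multiplies all distances by one constant, sends $a$ to $a'$, and sends $x_p$ to $x'_p$ whenever $x_p\notin E$.*

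**Theorem 2 (Accuracy).** *In the setting of Section 2, with $d\ge2$, the following holds almost surely. For every model, every spread sequence of zero-loss fits from it, and every $\epsilon>0$, there are scale factors $s_m$ such that*
$$\big|\,s_m\,d_m(\hat x,\hat z)-|xz|\,\big|\le m^{-1+\epsilon}$$
*for all but $o(m^2)$ pairs $x,z$ of sorted objects. The same inequality holds with probability $1-o(1)$ for two new independent objects placed by Phase Two.*

**Theorem 3 (Lower Bounds).**

*(a) Let $M$ be the unit ball of $\mathbb R^d$, $d\ge2$. For almost every choice of $N$ landmarks, another smooth metric makes $M$ a body with regular landmarks and gives the same rankings of all points, although its distances are not proportional to the original ones.*

*(b) The same holds on every closed manifold, for every regular choice of $N-1$ landmarks.*

*(c) In the setting of Theorem 2 there are $c>0$ and a spread sequence of zero-loss fits, using the true metric and landmarks, with the following property. For large $m$, with probability at least $1/2$, every scale factor leaves an error of at least $c/m$ on at least $cm^2$ pairs.*

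Thus $d(d+1)/2+1$ is the exact count for the class of bodies. For closed manifolds alone, we leave open whether one landmark can be saved. Theorem 2 is asymptotic, and we do not quantify how large $m$ must be or how fast the exceptional fraction vanishes.

## A. Proofs

### Notation Guide

- $u_i(x)=|a_ix|$, $U=(u_1,\dots,u_k)$, $R_i=\max_Mu_i$ and $D_{ij}=|a_ia_j|$. For $A\subset[k]$, $u_A=(u_i)_{i\in A}$. Primes refer to $M'$.
- $\mathcal C_i$ consists of $a_i$ and its cut locus. Off this closed set, $u_i$ is smooth and $|du_i|=1$.
- A set is *thin* if its Hausdorff measure $\mathcal H^{d-1}$ is $\sigma$-finite, and *removable* if that measure is zero.
- $\Delta_A$ is the set of $x\in M$ such that $u_A(y)=u_A(x)$ for some other $y\in M$.
- For $p=1,2$, $B^p_A$ is the set of $x\in M$ at which some nonzero homogeneous polynomial of degree $p$ on $T_x^*M$ vanishes on every $du_i(x)$ with $i\in A$ and $x\notin\mathcal C_i$. Note that $B^1_A\subset B^2_A$, and that $\Delta_A$ and $B_A^p$ shrink as $A$ grows.
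- $Z_j=\Delta_{[k]\setminus j}\cup B^2_{[k]\setminus j}$ and $E=\Delta_{[k]}\cup B^2_{[k]}$, so $E\subset Z_j$.
- $c$ and $C$ are positive constants independent of $m$.

Off $B^1_A$, some $d$ of the functions in $u_A$ form a chart. By compactness, the sets $\Delta_A\cup B^p_A$ are therefore closed. We also use two standard facts.

**(F1)** The set $\mathcal C_i$ is thin (Itoh and Tanaka, 2001). For fixed $z$ and random $a_i$, almost surely $z\notin\mathcal C_i$, and $du_i(z)$ has a density on the unit sphere.

**(F2)** If $Y$ is removable and $x\in M$, then for almost every $y\in M$ the shortest path from $x$ to $y$ is unique and avoids $Y\setminus\{x\}$. Indeed, radial projection from $x$ is locally Lipschitz away from $x$ and its cut locus. Hence $Y$ disconnects neither $M$ nor $M^\circ$, and a continuous map on $M\setminus Y$ that does not increase lengths is 1-Lipschitz.

### A.1. Generic Landmarks

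We first identify the landmarks for which Theorems 1 and 2 will hold.

**Lemma 1 (Bisector Bound).** *For each $r>0$ there is $C$ such that $\operatorname{vol}\{a\in M:\big||ax|-|ay|\big|<\delta\}\le C\delta$ for all $\delta>0$ and all $x,y\in M$ with $|xy|\ge r$.*

*Proof of Lemma 1.* Let $f(a)=|ax|-|ay|$, and let $\chi\ge0$ be a smooth compactly supported function equal to 1 on $M$. The exponential map is Lipschitz on compact sets, so $r\le C(|f|+|\nabla f|)$ almost everywhere on the support of $\chi$. For small $\delta$, it follows that $|\nabla f|\ge c$ where $|f|<\delta$. Let $f_\delta$ be $f$ truncated at $\pm\delta$. Then
$$c^2\operatorname{vol}(M\cap\{|f|<\delta\})\le\int\chi\,\langle\nabla f,\nabla f_\delta\rangle\le\delta\,\|\operatorname{div}(\chi\nabla f)\|_{TV}.$$
By Laplacian comparison, the distributional Laplacian of $|\cdot x|$ is locally at most $C/|\cdot x|$, which is integrable. Testing against a cutoff then bounds its negative part as well. So the last norm is bounded uniformly in $x$ and $y$. $\square$

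For the first four landmarks, with indices modulo 4, define
$$2\alpha=D_{13}+D_{24}-D_{14}-D_{23},\qquad2\beta=D_{13}+D_{24}-D_{12}-D_{34},$$
$$2\ell_i=D_{i,i-1}+D_{i,i+1}-D_{i-1,i+1},\qquad w=\alpha+\beta .$$

**Lemma 2 (General Position).** *Almost every $a\in M^k$ has the following properties.*

- *(G1) The landmarks are regular, $a_j\notin Z_j$ for each $j$, and $E$ is removable.*
- *(G2) Every sphere $\{u_j=t\}$ has removable intersection with $Z_j$ and with every sphere $\{u_i=s\}$, $i\ne j$.*
- *(G3) The open segment between any two landmarks avoids $\Delta_{[k]}\cup B^1_{[k]}$.*
- *(G4) After relabeling the first four landmarks, $\alpha,\beta,\ell_1,\dots,\ell_4$ are positive, and the first $L$ multiples of $\alpha/w$ are $O(L^{-1/2})$-dense modulo 1.*

*Proof of Lemma 2.* Take the landmarks independent and uniform.

*Coincidences.* Let $|A|\in\{d+1,d+2\}$. Cover the pairs at distance at least $r$ by $O(\delta^{-2d})$ products of $\delta$-balls. By Lemma 1, each product contains a pair with equal $u_A$ with probability $O(\delta^{|A|})$. By Fatou's lemma, $\Delta_A$ almost surely has $\sigma$-finite $\mathcal H^{2d-|A|}$ measure. So it is thin for $|A|\ge d+1$ and removable for $|A|\ge d+2$.

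*Degenerate gradients.* Put $n_1=d$ and $n_2=N$. The $|A|$-tuples of unit vectors annihilated by a common nonzero form of degree $p$ make up a semialgebraic set of dimension at most $n_p-1+|A|(d-2)$. It is therefore a finite union of submanifolds of codimension at least $|A|-n_p+1$.

In a local orthonormal frame, $(x,a)\mapsto(du_i(x))_{i\in A}$ is a submersion off the sets $\mathcal C_i$. By parametric transversality, $B^p_A\setminus\bigcup_{i\in A}\mathcal C_i$ almost surely lies in countably many submanifolds of at least that codimension.

For $|A|=n_p$, this and (F1) show that $B^p_A$ is thin and almost surely misses any fixed point. For $|A|=n_p+1$, the part on the sets $\mathcal C_i$ lies in $\bigcup_{i\in A}(\mathcal C_i\cap B^p_{A\setminus i})$. This is removable by Fubini's theorem for $\mathcal H^{d-1}$ on $\mathcal C_i$. Hence $B^p_A$ is removable when $|A|>n_p$.

Since $N\ge d+1$, the set $E$ is removable and each $Z_j$ is thin. As $Z_j$ is independent of $a_j$, (G1) follows.

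*Proof of (G2).* Let $\nu$ be $\mathcal H^{d-1}$ restricted to $Z_j$. It is $\sigma$-finite and has no atoms. Lemma 1 and Fubini's theorem give $(\nu\otimes\nu)\{u_j(x)=u_j(y)\}=0$ almost surely. So every level set of $u_j$ is $\nu$-null.

By Sard's theorem, $a_j$ almost surely has countably many preimages under $\exp_{a_i}$. The two spheres lie in the images of $S^{d-1}$ under $\theta\mapsto\exp_{a_i}(s\theta)$ and $\theta\mapsto\exp_{a_j}(t\theta)$. The points where these maps are not immersions have removable image, by the area formula. Transversal intersections are also removable. A nonremovable intersection would therefore contain uncountably many tangencies. At each one, Gauss's lemma makes the two radial geodesics parallel, so $\exp_{a_i}((s\pm t)\theta)=a_j$. This gives uncountably many preimages, a contradiction.

*Proof of (G3).* The set $B^1_{[k]\setminus j}$ is removable and independent of $a_j$, so (F2) applies with $x=a_i$. A point of the unique segment is determined by $u_i$ and $u_j$, so it is not in $\Delta_{[k]}$.

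*Proof of (G4).* As a function of $a_4$, the pair $2(\alpha,\beta)$ equals $(u_2-u_1,u_2-u_3)$ plus a constant. Almost surely, $du_1,du_2,du_3$ are distinct unit covectors at $a_4$, and hence affinely independent. So $(\alpha,\beta)$ has a density in $\mathbb R^2$, for each labeling. Choose a labeling in which $D_{13}+D_{24}$ is the largest of the three pair sums. Then $\alpha,\beta>0$. Also $\ell_i>0$, since almost surely no landmark lies between two others.

Almost surely $\operatorname{dist}(q\alpha/w,\mathbb Z)\ge cq^{-2}$ for all $q\ge1$. Dirichlet's theorem then gives a reduced fraction within $1/(qL)$ of $\alpha/w$ whose denominator satisfies $\sqrt{cL}\le q\le L$. This gives the stated density. $\square$

From now on the landmarks of $M$ satisfy (G1)–(G4).

### A.2. Rotation and Propagation

The next two lemmas are shared by Theorems 1 and 2. Write $(i,t)$ for the value $t$ on the distance scale of landmark $i$. A **link** joins $(i,t)$ to $(j,D_{ij}-t)$ whenever both values are positive. The **core** is $\{1\}\times[\ell_1,\ell_1+w]$. Let $\langle s\rangle=\operatorname{dist}(s,2w\mathbb Z)$, and choose $j_0\le4$ with $\ell_{j_0}=\ell:=\min_i\ell_i$.

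**Lemma 3 (Four-Landmark Rotation).**

*(a) For every real $s$, at most six links join $(1,\ell_1+\langle s\rangle)$ to $(1,\ell_1+\langle s+2\alpha\rangle)$, through values that are at least $\ell$.*

*(b) For $0<t<\ell$, boundedly many links join $(j_0,t)$ to the core, through values that are at least $t$.*

*In each case the sequence of landmarks used is piecewise constant, with finitely many pieces, in $s\bmod 2w$ or in $t$.*

*Proof of Lemma 3.* Use the coordinate $s=t-\ell_i$ on scale $i$. By the definitions, links 12 and 34 act as $s\mapsto\alpha-s$. Links 14 and 23 act as $s\mapsto\beta-s$, and links 13 and 24 as $s\mapsto w-s$. The following routes keep all coordinates nonnegative.

| Range of $s$ | Route | Result |
|---|---|---|
| $[0,\alpha]$ | $1\to2$ | $\alpha-s$ |
| $[\alpha,w]$ | $1\to3\to2$ | $s-\alpha$ |
| $[0,\beta]$ | $1\to4\to2$ | $s+\alpha$ |
| $[\beta,w]$ | $1\to3\to4\to2$ | $2w-s-\alpha$ |

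Thus $\langle s\rangle$ on scale 1 is joined to both $\langle s-\alpha\rangle$ and $\langle s+\alpha\rangle$ on scale 2. Applying this at $s$ and at $s+2\alpha$ proves (a).

For (b), suppose $-\ell<s<0$ on any of the four scales. Two links send $s\mapsto\alpha-s\mapsto s+\beta$. Repeat until the coordinate lies in $[0,w]$. Then reach scale 1 using links 13 and 24 and the table. $\square$

**Lemma 4 (Propagation).** *Let $O_i\subset(0,R_i)$ be open sets satisfying the following conditions.*

*(a) Some $z_0\in M^\circ$ has $u_i(z_0)\in O_i$ for all $i$.*

*(b) If $z\in M^\circ\setminus(Z_j\cup\mathcal C_j)$ and $u_i(z)\in O_i$ for all $i\ne j$, then $u_j(z)\in O_j$.*

*Then $O_i=(0,R_i)$ for every $i$.*

*Proof of Lemma 4.* Let $I_i$ be the component of $O_i$ containing $u_i(z_0)$. Let $K=\{x\in M^\circ:u_i(x)\in I_i\text{ for all }i\}$. If $K$ is dense, we are done. Otherwise the boundary of $\overline K$ disconnects $M^\circ$, so it is not removable.

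At each point $z$ of this boundary, every $u_i(z)$ lies in $\overline{I_i}$ and at least one is an endpoint. By (G2), we can choose $z$ so that exactly one value $t=u_j(z)$ is an endpoint, and $z\notin Z_j\cup\{a_j\}$. Take a small ball $V\subset M^\circ\setminus Z_j$ about $z$ on which $u_i\in I_i$ for all $i\ne j$.

Both $K$ and the complement of $\overline K$ accumulate at $z$, and $u_j$ is constant on no open set. So $u_j$ takes values on both sides of $t$ arbitrarily near $z$. Start at a nearby point with $u_j>t$ and follow a shortest path toward $a_j$ until $u_j=t$. The point reached lies in $V$. It is interior to a shortest path, so it is not in $\mathcal C_j$. Condition (b) gives $t\in O_j$, which is impossible for an endpoint of a component. $\square$

### A.3. Uniqueness of the Geometry

Under the hypothesis of Theorem 1, the map $u_i(x_p)\mapsto u_i'(x_p')$ is an order isomorphism between dense subsets of intervals. It extends to an increasing homeomorphism $h_i:[0,R_i]\to[0,R'_i]$. With $H=h_1\times\dots\times h_k$, compactness gives
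$$H(U(M))=U'(M').\tag{1}$$
This is the only consequence of the rankings that we use. Call $x$ and $x'$ **partners** if $H(U(x))=U'(x')$. The relation is closed, every point has a partner, and $a_i'$ is the only partner of $a_i$.

**Lemma 5 (Local Recovery).** *Let $z\in M\setminus(\Delta_A\cup B^2_A)$, and suppose $h_i(t)-t$ is constant near $u_i(z)$ for each $i\in A$. For a small neighborhood $V$ of $z$, the partners of points of $V$ form an open set $V'\subset M'$, and each $x'\in V'$ has a unique partner $\pi(x')$. The map $\pi$ is locally Lipschitz and does not increase lengths. At interior points outside $\bigcup_{i\in A}\mathcal C_i'$, it is a smooth Riemannian submersion.*

*Proof of Lemma 5.* Take $V$ open and disjoint from $\Delta_A\cup B_A^2$. Partners of points of $V'$ are then unique. The complement of $V'$ consists of the partners of the compact set $M\setminus V$, so $V'$ is open.

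For small $V$, $u_i\circ\pi-u_i'$ is constant for each $i\in A$. Some $d$ of these $u_i$ form a chart, which gives the Lipschitz and smoothness claims. At the smooth points, the quadratic form $|\pi^*\xi|^2-|\xi|^2$ vanishes at $\xi=du_i$ for every $i\in A$ with $u_i$ smooth there. Since $V$ avoids $B_A^2$, the form is zero. Finally, $\|d\pi\|\le1$ almost everywhere, and integration along almost every short segment from a given point bounds lengths. $\square$

*Proof of Theorem 1.*

*Step 1: a first calibrated interval.* Write $D=D_{ij}$ and $D'=D'_{ij}$. We claim
$$h_i(D-t)=D'-h_j(t)\quad(0\le t\le D),\qquad h_i(D+t)=D'+h_j(t)\quad(\text{small }t\ge0).\tag{2}$$
Take the point of the segment with $u_j=t$. The triangle inequality at its partner gives $h_i(D-t)+h_j(t)\ge D'$. Now take the point of the segment in $M'$ with $u_j'=h_j(t)$. Its partner has $u_j=t$, and hence $u_i\ge D-t$. This gives the reverse inequality. By regularity, both segments can be prolonged past landmark $j$ as shortest paths. The same argument on the prolongations gives the second identity.

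So links preserve the atomless measures $dh_i$. Pull $dh_1$ back from the core to $\mathbb R/2w\mathbb Z$ by $s\mapsto\ell_1+\langle s\rangle$. By Lemma 3(a), the result is invariant under rotation by $2\alpha$. This rotation is irrational, so the measure is a multiple of Lebesgue measure. Thus $h_1$ has constant positive slope on the core. Rescale $M'$ to make the slope 1.

By Lemma 3(b), $h_{j_0}$ has slope 1 on $(0,\ell)$. By (2), every other $h_i$ has slope 1 near $D_{ij_0}$.

*Step 2: calibration everywhere.* Let $O_i$ be the set of $t\in(0,R_i)$ near which $h_i-\mathrm{id}$ is constant. Any point close to, but different from, $a_{j_0}$ satisfies Lemma 4(a).

For (b), apply Lemma 5 with $A=[k]\setminus j$ and $V$ disjoint from $\mathcal C_j$. Almost everywhere on $V'$, both $u_j\circ\pi$ and $u_j'$ are smooth with unit gradient. One is an increasing function of the other, so their gradients agree. Their difference is therefore locally constant on $V'$.

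It takes finitely many values on the compact set of partners of a small closed ball about $z$. So the continuous function $h_j-\mathrm{id}$ is constant near $u_j(z)$. Lemma 4 now gives $h_i=\mathrm{id}$ for all $i$.

*Step 3: the isometry.* Let $\Omega=M\setminus E$, and let $\Omega'$ be its set of partners. Lemma 5 gives $\pi:\Omega'\to\Omega$. By (G1) and the regularity of $a'$, it also shows that $\pi$ is a Riemannian submersion near each $a'_j$. The fiber over $a_j$ is a single point. Hence the dimensions agree, and $\pi$ is a local isometry near $a'_j$. On $M\setminus\mathcal C_j$, define the smooth map
$$\varphi_j=\exp_{a_j'}\circ(d\pi_{a'_j})^{-1}\circ\exp_{a_j}^{-1}.$$

For almost every $x$, the segment from $x$ to $a_j$ is unique and lies in $\Omega$. Let $x'$ be a partner of $x$, and follow a shortest path in $M'$ from $x'$ to $a'_j$. While this path is in $\Omega'$, its image under $\pi$ has speed at most 1 and decreases $u_j$ at unit rate. So the image follows the segment. The partner relation is closed and $\Omega'$ is open, so the path never leaves $\Omega'$. Comparing directions at the landmark gives $x'=\varphi_j(x)$.

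Now $M\cap\mathcal C_1\cap\mathcal C_2\subset E$, because only $N-1$ covectors remain at such a point. So $\varphi_1$ and $\varphi_2$ glue to a map $\varphi$ on $\Omega$, which by continuity sends each point to a partner. Thus $\pi\circ\varphi=\mathrm{id}$.

The map $\pi$ is a local isometry on a dense open subset of $\Omega'$, and almost every $x$ has only one partner. Hence $\varphi\circ\pi=\mathrm{id}$ on a dense set, and so on all of $\Omega'$. It follows that $d\varphi$ is isometric on a dense set, and then everywhere. By (F2), $\varphi$ extends to a 1-Lipschitz map on $M$.

The compact set $\varphi(M)$ is the union of the open set $\Omega'$ and the removable set $\varphi(E)$. Since $\varphi(E)$ cannot disconnect $M'$, we get $\varphi(M)=M'$. Now (F2), applied in $M'$, shows that $\pi$ is 1-Lipschitz too. So $\varphi$ is an isometry, and $\varphi(x)$ is the only partner of each $x\notin E$. $\square$

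### A.4. Smoothing the Rankings

To prove Theorem 2, it suffices to show that every subsequence of fits has a further subsequence on which the conclusion holds. So assume that the domain is fixed, and that the metrics, landmarks and empirical measures converge.

The empirical distribution functions of the true and fitted distances from landmark $i$ converge uniformly to continuous, strictly increasing limits $\Phi_i$ and $\Phi'_i$. Corresponding objects have equal ranks, and both samples become dense. Hence (1) holds for the limiting body, with the homeomorphisms $(\Phi_i')^{-1}\circ\Phi_i$. By Section A.3, we may rescale the fits and identify the limiting body isometrically with $M$. The identification is smooth on $M^\circ$ by the Myers–Steenrod theorem.

We now suppress the index $m$ and reuse the letter $h$. Let $h_i(t)$ be the fitted distance from landmark $i$ to the last sorted object with $u_i\le t$. We have the following convergence.

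- The nondecreasing step function $h_i$ tends uniformly to the identity.
- $g_m\to g$ smoothly on compact subsets of $M^\circ$, and distances converge uniformly.
- $v_i\to u_i$ smoothly on compact subsets of $M^\circ\setminus\mathcal C_i$. Indeed, shortest paths converge to the unique, nonconjugate limiting one, and the inverse function theorem applies to the exponential maps.
- $U(\hat x)-U(x)\to0$ uniformly, in either phase. So $\hat x\to x$ uniformly on compact sets disjoint from $\Delta_{[k]}$.

Let $G=M^\circ\setminus(\Delta_{[k]}\cup B^1_{[k]})$. Near $z\in G$, choose a chart $y=u_A$ with $|A|=d$, and choose $i$ with $z\notin\mathcal C_i$. Locally $u_i=F(u_A)$ and $v_i=F_m(v_A)$, where $F_m\to F$ smoothly.

A **patch** is a coordinate cube $V\subset G$ such that all this holds on a slightly larger cube. Fix a countable family of patches, depending only on the true landmarks, that includes arbitrarily small ones for every such $(z,A,i)$. For large $m$, every sorted object in a patch satisfies
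$$h_i(F(y))=F_m(h_A(y)),\qquad\text{where }h_A(y)=(h_l(y_l))_{l\in A}.\tag{3}$$

For rational $\gamma\in(0,1/2]$, put
$$\eta=m^{\gamma-1},\qquad\vartheta=m^{-\gamma/4},\qquad\rho=m^{-1/(2d)}.$$

**Lemma 6 (Sample Bounds).** *On an event of probability one that does not depend on the fits, the following hold for every $\gamma$, every patch, and all large $m$.*

*(a) The sample is $\rho$-dense. For every interval $I$ of length $\eta$, the set $\{u_i\in I\}$ has mass $O(\eta)$ under both $\mu$ and the empirical measure.*

*(b) Equation (3) holds up to $O(\eta)$ on the whole patch, outside a set of volume at most $\vartheta^2$.*

*Proof of Lemma 6.* Condition on the landmarks. Polar coordinates give $\mu\{u_i\in I\}\le C|I|$. Part (a) then follows from Chernoff bounds and the Borel–Cantelli lemma.

For (b), we may assume $h_l\le R_l+1$ and $\|F_m-F\|_{C^d}\le1$. The rounded function $\bar h_l=\eta\lfloor h_l/\eta\rfloor$ is determined by naming the first object, if any, at which it reaches each of $O(1/\eta)$ levels. A ball in $C^d$ on a $d$-cube has a uniform $\eta$-net of size $e^{O(1/\eta)}$ (Kolmogorov and Tikhomirov, 1959). Choose $\bar F$ in this net within $\eta$ of $F_m$. For a suitable $C$, the set
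$$\{y\in V:|\bar h_i(F(y))-\bar F(\bar h_A(y))|>C\eta\}$$
contains no sorted object.

There are $\exp(O(m^{1-\gamma}\log m))$ descriptions of such sets. Fix one, and condition on the $o(m)$ objects that it names. If the set has volume above $\vartheta^2$, the other objects all miss it with probability at most $\exp(-cm^{1-\gamma/2})$. A union bound and Borel–Cantelli finish the proof. $\square$

We will average (3) over spheres. Let $t_0\in(0,R_i)$. A shortest path from $a_i$ to a farther interior point crosses $\{u_i=t_0\}$ outside $\mathcal C_i$. So this sphere contains a smooth interior hypersurface. By (G2), it contains a point $z\in M^\circ\setminus(Z_i\cup\mathcal C_i)$.

The other $N$ covectors at $z$ have linearly independent squares, so at most one of them is parallel to $du_i$. The rest span $T_z^*M$, because squares of covectors in a hyperplane span only $N-d<N-1$ dimensions. Choose $A$ among the rest. Then at least two partial derivatives of $F$, say $\partial_pF$ and $\partial_qF$, are nonzero on a small patch. Call such a patch **transversal**.

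Fix a smooth bump $\chi\ge0$ supported in the patch and positive at $z$. For $t$ near $t_0$, let $\mathbb E_t$ denote averaging over $\{F=t\}$ with weight $\chi$. For each $l\in A$, replacing one of $y_p,y_q$ by $F$ gives a coordinate system containing both $F$ and $y_l$. This has two consequences.

- The density of $y_l$ under $\mathbb E_t$ is uniformly bounded.
- For smooth $\psi$ and bounded measurable $e$, the function $t\mapsto\mathbb E_t[\psi(y)e(y_l)]$ has $C^s$ norm at most $C_s\|\psi\|_{C^s}\|e\|_\infty$.

**Lemma 7 (Slope Bounds).** *Let $t$ range over a compact subset of $(0,R_i)$, and let $\sigma\to0$. Then $h_i(t+\sigma)-h_i(t)$ is at most $C\sigma$ if $\sigma\ge\rho$, and at least $c\sigma$ if $\sigma/\rho\to\infty$.*

*Proof of Lemma 7.* Use a transversal patch. Within $C\sigma$ of any $y\in\operatorname{supp}\chi$ with $F(y)=t$, there are sorted objects with $u_i<t$ and with $u_i>t+\sigma$. By (3) and monotonicity,
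$$h_i(t+\sigma)-h_i(t)\le C\sum_{l\in A}\big[h_l(y_l+C\sigma)-h_l(y_l-C\sigma)\big].$$
Each $h_l$ is bounded and monotone, so applying $\mathbb E_t$ bounds the right side by $O(\sigma)$. This proves the upper bound. With the $\rho$-density of the sample, it shows that (3) holds up to $O(\rho)$ throughout any compact part of a patch.

Now change only $y_p$, by $\pm c\sigma$, so that $F$ increases by at most $\sigma$. We get
$$h_i(t+\sigma)-h_i(t)\ge c\,|h_p(y_p\pm c\sigma)-h_p(y_p)|-C\rho .$$
Since $\partial_qF\ne0$, the coordinate $y_p$ covers a fixed interval on each level near $t_0$. Integrate over that interval. Because $h_p\to\mathrm{id}$ uniformly, the integral of the first term is at least a constant times $\sigma$. $\square$

Call a sequence of functions **$\tau$-smooth** if its derivatives of each order $s\ge0$ are $O_s(\tau^{-s})$.

**Lemma 8 (Interpolation).** *Let $\tau$ be a fixed negative power of $m$, and let $\zeta\ge1/m$. Suppose $\psi$ is $\tau$-smooth on a fixed cube and $|\psi|\le\zeta$ on a $\tau^3$-dense subset. Then its derivatives of order $s\ge0$ are $O_s(\zeta\tau^{-2s})$.*

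*Proof of Lemma 8.* Choose $S\ge s$ with $\tau^{S+1}\le1/m$. On a subcube of side $\tau^2$, the remainder of the degree-$S$ Taylor expansion has derivatives of order $r\le S$ bounded by $O(\tau^{S+1-2r})$. Rescale the subcube to unit size. The given subset becomes $O(\tau)$-dense, so the supremum over it controls every norm on polynomials of degree $S$. $\square$

Call a sequence of functions **tame** if each derivative is at most $m^{o(1)}$ on compact sets. Write $\psi\approx\psi'$ if $|\psi-\psi'|\le m^{-1+o(1)}$ on compact sets. By Lemma 8, a relation $\approx$ between tame sequences can be differentiated.

**Lemma 9 (Smooth Rulers).** *There are tame functions $f_i$ on $(0,R_i)$ with the following properties.*

*(a) On each compact interval, $f_i\to\mathrm{id}$ uniformly, and $c\le f_i'\le C$ for large $m$.*

*(b) On every patch, $f_i(F(y))\approx F_m(f_A(y))$.*

*(c) $|h_i(u_i(x))-f_i(u_i(x))|\le m^{-1+o(1)}$ outside a set whose mass vanishes under both $\mu$ and the empirical measure.*

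*Proof of Lemma 9.* Fix $\gamma$ and put $\tau=\vartheta^{1/(4d)}$. In dimension at most $d$, the complement of a set of measure $O(\vartheta)$ is $\tau^3$-dense. Consider the following statement.

> $P(\zeta)$: for every $i$ and every compact interval in $(0,R_i)$, some $\tau$-smooth $f_i$ satisfies $h_i-f_i=O(\zeta)$ there, outside a set of measure $O(\vartheta)$.

Mollifying at scale $\tau$ gives $P(\tau)$, by Lemma 7. We show that $P(\zeta)$ implies $P(\tau\zeta+\eta)$ for $\eta\le\zeta\le\tau$.

Lemma 8 gives $f_l\to\mathrm{id}$ uniformly. Let $e_l=h_l-f_l$ off its exceptional set, and $e_l=0$ on that set. On a transversal patch, the function $R=F_m\circ f_A-f_i\circ F$ is $\tau$-smooth. By Lemma 6(b) and Taylor expansion,
$$(h_i-f_i)(F(y))=W(y)+O(\zeta^2+\eta),\qquad W(y)=R(y)+\sum_{l\in A}\partial_lF_m(f_A(y))\,e_l(y_l).\tag{4}$$
This holds outside a set $X$, made up of the set in Lemma 6(b) and the points where some $y_l$ is exceptional. In particular, $R=O(\zeta)$ outside a set of volume $O(\vartheta)$. By Lemma 8, both $R$ and $W$ are $O(\zeta)$ everywhere.

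We have $\mathbb E_t\mathbf 1_X=O(\vartheta)$ for all $t$ outside a set of measure $O(\vartheta)$. This follows from Markov's inequality for the first part of $X$, and from the bounded densities of the $y_l$ for the second. If $t$ is also not exceptional for $f_i$, averaging (4) gives
$$h_i(t)=f_i(t)+\mathbb E_tW+O(\vartheta\zeta+\zeta^2+\eta).$$
The function $f_i(t)+\mathbb E_tW$ is $\tau$-smooth, because no derivative falls on any $e_l$. A fixed partition of unity glues these local functions and proves $P(\tau\zeta+\eta)$. After a number of rounds depending only on $\gamma$ and $d$, we reach $P(\eta)$.

Take $f_i$ from $P(\eta)$. By Lemmas 6 and 8, $f_i\to\mathrm{id}$ and the error in (b) is $O(\eta)$.

Near any $t$, choose two nonexceptional points whose separation is of order $\tau^3$, both within $O(\tau^3)$ of $t$. The difference quotient of $h_i$ between them is $f_i'(t)+O(\tau+\eta\tau^{-3})$. Lemma 7 gives the bounds in (a), with constants independent of $\gamma$.

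Next divide the interval into cells of length $\eta$. Only $O(\vartheta/\eta)$ cells are wholly exceptional. On a cell whose two neighbors each contain a nonexceptional point, monotonicity of $h_i$ gives $h_i-f_i=O(\eta)$. By Lemma 6(a), the other cells have mass $O(\vartheta)$ under both measures.

Finally, let $\gamma\to0$ sufficiently slowly with $m$, while exhausting the compact intervals, the patches and the orders of differentiation. $\square$

### A.5. Accuracy of Zero-Loss Fits

We now repeat the calibration argument with the smooth rulers.

*Proof of Theorem 2.* Near $z\in G$, with chart $u_A$, define
$$\varphi=v_A^{-1}\circ f_A\circ u_A .$$
These maps are tame and uniformly bi-Lipschitz. They tend to the identity, and their images cover a fixed neighborhood of $z$. By Lemma 9(b),
$$v_i\circ\varphi\approx f_i\circ u_i\quad\text{near }z,\text{ whenever }z\notin\mathcal C_i.\tag{5}$$
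In particular, maps built from different charts agree up to $\approx$ on overlaps.

*Step 1: approximate links.* Let $D=D_{ij}$, and let $\hat D$ be the fitted distance between the same landmarks. By (G3), the maps $\varphi$ exist along the open segment. Apply the triangle inequality at the image of the point with $u_j=t$. This gives
$$f_i(D-t)+f_j(t)\ge\hat D-m^{-1+o(1)}.$$
The fitted segment converges to the true one. So its point with $v_j=f_j(t)$ equals $\varphi(x)$ for a nearby $x$. By (5) and Lemma 9(a), $u_j(x)\approx t$. Hence $u_i(x)\ge D-t-m^{-1+o(1)}$, which gives the reverse inequality.

The same argument applies on a short prolongation past $a_j$, which lies in $G$ by (G1). Differentiating both relations gives
$$f_i'(D-t)\approx f_j'(t)\quad(0<t<D),\qquad f_i'(D+t)\approx f'_j(t)\quad(\text{small }t>0).\tag{6}$$

*Step 2: rotation.* Put $\lambda_m=f_1'(\ell_1)\in[c,C]$, and fix $b>0$. By (G4), the points $\ell_1+\langle2r\alpha\rangle$ with $0\le r\le m^b$ are $O(m^{-b/2})$-dense in the core. By Lemma 3(a) and (6), $|f_1'-\lambda_m|\le m^{b-1+o(1)}$ at these points. Lemma 8, with $\tau=m^{-b/7}$, extends this bound to the whole core. Since $b$ is arbitrary, $f_1'\approx\lambda_m$ there.

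Let $O_i$ be the set of values with a neighborhood on which $f_i'\approx\lambda_m$. By Lemma 3(b), $(0,\ell)\subset O_{j_0}$. By (6), every other $O_i$ contains a punctured neighborhood of $D_{ij_0}$. So almost every point near $a_{j_0}$ satisfies Lemma 4(a).

*Step 3: propagation.* Let $\tilde g=\lambda_m^{-2}\varphi^*g_m$, which is uniformly equivalent to $g$. Differentiating (5) and using $|dv_i|_{g_m}=1$ gives
$$f_i'(u_i)\,|du_i|_{\tilde g}\approx\lambda_m\quad\text{near }z,\text{ whenever }z\notin\mathcal C_i.\tag{7}$$
Take $z$ and $j$ as in Lemma 4(b). For the $N$ indices $i\ne j$, (7) says that $|du_i|_{\tilde g}\approx1=|du_i|_g$. These $N$ values determine a quadratic form, so $\tilde g\approx g$ near $z$. Then (7) with $i=j$ gives $u_j(z)\in O_j$.

Lemma 4 yields $O_i=(0,R_i)$ for all $i$. Using (7) again, $\tilde g\approx g$ near every point of $M^\circ\setminus E$.

*Step 4: distances.* Let $\mathcal P$ be the set of pairs of distinct points of $M^\circ\setminus\bigcup_i\mathcal C_i$ that are not in each other's cut loci and whose segment avoids $E$. This set is open, and it has full measure by (F2).

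For $(x,z)\in\mathcal P$, cut the segment into finitely many pieces, each within the domain of a map $\varphi$. Their images have total $g_m$-length $\approx\lambda_m|xz|$, and the gaps between them are $\approx0$. Conversely, a shortest $g_m$-path between $\varphi(x)$ and $\varphi(z)$ converges to the segment, so it can be pulled back in the same way. Therefore
$$d_m(\varphi(x),\varphi(z))\approx\lambda_m|xz|,$$
locally uniformly on $\mathcal P$.

Suppose also that $x$ avoids the exceptional sets of Lemma 9(c). By (5), $v_i(\varphi(x))\approx h_i(u_i(x))$ for all $i$. In either phase, $\hat x$ minimizes $\max_i|v_i(\hat x)-h_i(u_i(x))|$, so $v_A(\hat x)\approx v_A(\varphi(x))$. Both points tend to $x$, near which $v_A$ is a chart. Hence $\hat x\approx\varphi(x)$, and likewise for $z$.

Take $s_m=1/\lambda_m$. Compact subsets of $\mathcal P$ have interiors of $\mu\otimes\mu$-measure arbitrarily close to 1, and the empirical measures converge weakly to $\mu$. Together with Lemma 9(c), this proves both assertions. $\square$

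### A.6. Lower Bounds

*Proof of Theorem 3.*

(a) Let $z=-a_1/\|a_1\|$, the unique point of the ball farthest from $a_1$. For almost every choice of landmarks, the $N$ tensors $du_i\otimes du_i$ form a basis at $z$. They remain a basis on a neighborhood $V$ of $z$ in $\mathbb R^d$ that contains no landmark. Let $\chi$ be a cutoff supported in $V$ and equal to 1 near $z$.

Choose a nonzero smooth function $b$ supported in $(R_1-\kappa,R_1)$. Take $\kappa$ so small that $\chi=1$ on $M\cap\{u_1\ge R_1-\kappa\}$. For small $\sigma>0$, the function $h=\mathrm{id}+\sigma b$ is increasing. Define a quadratic form $Q$ on covectors over $V$, and a metric $g'$, by
$$Q(du_1)=h'(u_1)^{-2},\qquad Q(du_i)=1\ \ (i\ge2),\qquad(g')^{-1}=g^{-1}+\chi\,(Q-g^{-1}).$$
For small $\sigma$, the function $\|x\|^2$ remains strictly convex along geodesics, so the ball is still a body.

On the ball, each of $h(u_1),u_2,\dots,u_N$ has unit $g'$-gradient away from its landmark. Its downward gradient points inward at the boundary, so its flow reaches the landmark. These functions are therefore the new distance functions. They are smooth away from their landmarks, so the landmarks are regular. They give the original rankings, but $h$ is not linear.

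(b) Choose a ball avoiding $\bigcup_i\mathcal C_i$ on which the $N-1$ tensors $du_i\otimes du_i$ have constant rank. There is a nonzero smooth field $T$ of quadratic forms, supported in this ball, with $T(du_i)=0$ for all $i$. Put $(g')^{-1}=g^{-1}+\sigma T$ for small $\sigma$.

Each $u_i$ is still 1-Lipschitz, and it can still be decreased at unit speed from every point except $a_i$. So it is still the distance from $a_i$. The metrics agree outside the ball and differ inside it, so they are not proportional.

(c) Call a non-landmark object *free* if, in every ranking, its distance differs from all the others by more than $\kappa/m$. The variables $u_i(x)$ have bounded densities, so an object fails to be free with probability $O(\kappa)$.

Choose two small separated balls $V_1,V_2\subset M^\circ$. Arrange that moving a point of $V_1$ a small distance $\delta$ toward the center of $V_2$ decreases its distance to every point of $V_2$ by at least $\delta/2$. Move each free object of even index in $V_1$ in this way, with $\delta=\kappa/(3m)$. No ranking changes, and the fits are spread.

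Take $\kappa$ small. By Markov's inequality and the law of large numbers, with probability at least $1/2$ each of three groups has size at least $cm$: the moved objects, the unmoved objects of $V_1$, and the objects of $V_2$.

Fix a constant $c_1$ much smaller than $\kappa$. If the scale factor differs from 1 by more than $c_1/m$, the distances between the last two groups have error at least $c/m$. Otherwise, the distances between the first and last groups do. $\square$
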